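# Identifying a Dataset From Its Distances: The Metric Dimension of Wasserstein Spaces over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based generators of Low-Rank Adapters (LoRAs) see a new dataset only through its distances to a bank of reference datasets. Their optimality guarantee assumes that these distances identify the dataset. We study how large a bank this requires when datasets are distributions on an $n$-point metric space and the distance is the Wasserstein distance $\mathcal W_p$. For every $p>1$, either no finite bank works or a bank of size $n^{\log_2 n+O(\log\log n)}$ does, and a rank condition decides which case holds. The bound is sharp, including the leading constant in the exponent, already for $\mathcal W_2$ on Euclidean point sets. For $p=1$, in contrast, polynomially many reference datasets suffice for every ground metric.

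## 1 Introduction

Large collections of fine-tuned adapters make it possible to serve a new task by reusing old ones. Arabpour, Sáez de Ocáriz Borde and Kratsios (2025) do this on a CPU. They treat a dataset as a probability measure, compute its distances to $K$ reference datasets, and convert these $K$ numbers into weights for mixing the corresponding LoRAs. Two datasets with the same distance vector necessarily receive the same adapter. Their main theorem excludes such collisions by its Assumption 1, which they interpret as a condition on the metric dimension of the space of datasets. They do not estimate this dimension, or ask whether it is finite. Since tokenized data of bounded length take finitely many values, we ask:

> *How many reference datasets are needed for Wasserstein distances to identify every distribution on a finite alphabet?*

Counting parameters suggests an answer linear in the alphabet size. However, transport costs are piecewise affine, and their pieces can share a direction in which all of them are constant. Collisions of this kind can survive perturbation of the references.

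**Main Contribution.** Theorem 1 characterizes the alphabets that admit a finite identifying bank and shows that quasi-polynomial size is then enough. Theorem 2 gives a matching lower bound for every $p>1$. Together they show that the largest finite metric dimension of a $p$-Wasserstein space over at most $n$ points is
$$n^{(1+o(1))\log_2 n}.$$
Theorem 3 shows that for $\mathcal W_1$, the Wasserstein distance used by Arabpour et al., the metric dimension is always finite and polynomial in $n$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 constructs two banks, whose guarantees are stated in Section 5. Section 6 gives examples. The theorems are proved in Appendix B.

## 2 Related Work

Metric dimension has been studied extensively for graphs (Tillquist et al., 2023) and also for general metric spaces (Bau and Beardon, 2013). It equals the number of non-adaptive distance queries needed for exact recovery. Nearly optimal query bounds are known for integer vectors under $\ell_p$ distances (Fernández et al., 2019) and for strings under edit distance and dynamic time warping (Hu et al., 2023, 2026). In these query problems the unknown ranges over a finite set, whereas ours ranges over a simplex.

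Distances to Dirac masses determine a measure on spaces of strong negative type (Lyons, 2013). Where Dirac masses fail, two-point references have been used to study isometries of Wasserstein spaces (Gehér et al., 2022). The closest result we know is Proposition 3.1 of Alattar, Che and Lenze (2026): for $p>1$, a finitely supported measure on a geodesic Polish space is determined by its distances to *all* measures with at most two atoms. This uses a continuum of references. Similarly, dos Santos et al. (2026) identify a measure from its entire pushforwards under minima of weighted distance functions. González-Sanz et al. (2024) treat a complementary problem on finite spaces, in which the marginals are known and the cost is not. We know of no earlier finiteness criterion, or bound on the number of references, for a general finite metric space.

Our proofs borrow several ideas. The reduction to subsets of logarithmic size is a variant, for chains of sets, of the Möbius inversion argument for null designs (Frankl and Pach, 1983); compare Wigderson and Yehudayoff (2012). The analysis of $\mathcal W_1$ uses demand sets as in assignment markets (Demange et al., 1986), the isolation argument of Mulmuley et al. (1987) in its continuous form (Beier and Vöcking, 2006), and $\varepsilon$-nets (Haussler and Welzl, 1987).

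## 3 Preliminaries

**Datasets on a Finite Alphabet.** Let $(X,d)$ be a metric space with $n\ge2$ points, and let $1\le p<\infty$. For non-empty $T\subseteq X$, let $\mathcal P(T)$ be the simplex of probability measures supported in $T$. Finite datasets, with repetitions allowed, correspond to measures with rational masses. We write $\langle f,\xi\rangle=\sum_x f(x)\xi(x)$ and $c=d^p$, and set
$$F(\mu,\nu)=\mathcal W_p(\mu,\nu)^p=\min_\pi\sum_{y,s}\pi(y,s)\,c(y,s),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

**Alignment and Metric Dimension.** A *bank* is a finite family $\nu_1,\dots,\nu_K\in\mathcal P(X)$. It is *resolving* if
$$\operatorname{align}(\mu)=\big(\mathcal W_p(\mu,\nu_j)\big)_{j=1}^K$$
is injective on $\mathcal P(X)$. This is Assumption 1 of Arabpour et al. (2025) when every distribution on $X$ is an admissible task. The topological requirements of that assumption hold automatically here.

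The *metric dimension* $\beta_p(X)$ is the least size of a resolving bank, or $\infty$ if there is none. By invariance of domain, $\beta_p(X)\ge n-1$.

## 4 Reference Banks

### 4.1 Setup

For $z\in X$ and non-empty $S\subseteq X$, define
$$g_{z,S}(y)=\min_{s\in S}\big(c(y,s)-c(z,s)\big),\qquad y\in X. \tag{1}$$
Near $\delta_z$, a reference with support $S$ measures exactly the linear statistic $\langle g_{z,S},\mu\rangle$. We also set
$$\kappa(n)=\max\Big\{k:\binom{k}{\lfloor k/2\rfloor}\le n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1).$$

### 4.2 Any Exponent: The Sparse Bank

Let $\mathcal G_S$ consist of the measures in $\mathcal P(S)$ whose masses are multiples of $1/(2n|S|)$. The *sparse bank* is the union of the sets $\mathcal G_S$ over $1\le|S|\le\kappa(n)$. It depends on neither $d$ nor $p$. Each member is a dataset with $O(n\log n)$ instances, of which $O(\log n)$ are distinct.

### 4.3 Exponent One: The Randomized Bank

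For each $z\in X$, fix a linear order $\prec_z$ that lists $X$ by non-decreasing distance from $z$. Put
$$\varepsilon=\frac1{4n^2},\qquad \eta=\frac{\varepsilon}{4n^3},\qquad \gamma=\frac{\eta}{8n^3}=\frac{1}{128\,n^8}.$$
Draw the following independently and uniformly:

- a triple $(z,a,b)$ with $b\prec_z a$;
- numbers $\zeta_s\in[\varepsilon,2\varepsilon]$ and $\zeta'_s\in[0,\eta/(2n)]$ for each $s\in X$;
- a number $t\in[0,1]$.

Let $T^-=\{s:s\prec_z a\}$ and $T=T^-\cup\{a\}$. Define $\nu^0,\nu^1\in\mathcal P(T)$ by $\nu^0(s)=\zeta_s$ and $\nu^1(s)=\zeta_s+\zeta'_s$ for $s\in T^-$, with the remaining mass at $a$. The random reference is
$$\nu=\nu^1+\min\{t,\nu^1(a)\}\,(\delta_b-\delta_a). \tag{2}$$
The bank will be selected from rational approximations of these references.

## 5 Theoretical Guarantees

### 5.1 General Exponents

The only obstructions to a finite resolving bank occur near the Dirac masses. When they are absent, the sparse bank works.

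**Theorem 1 (Finiteness Criterion and Quasi-Polynomial Bound).** *For every $n$-point metric space $X$ and every $1\le p<\infty$, the following are equivalent:*

1. *$\beta_p(X)<\infty$.*
2. *For each $z\in X$, the constant function and the functions $g_{z,S}$, $\emptyset\ne S\subseteq X$, span $\mathbb R^X$.*
3. *The sparse bank is resolving.*

*When they hold, $\beta_p(X)\le n^2(7n)^{\kappa(n)}$.*

*Proof.* See Appendix B.1.

Let $B_p(n)$ be the largest finite value of $\beta_p(X)$ over metric spaces with at most $n$ points.

**Theorem 2 (Sharpness for Every $p>1$).** *Let $p>1$. For every integer $k\ge2$ and even $m\ge2$, there is a metric space $X$ with $2^k+km$ points such that*
$$(m-1)^{k-1}\le\beta_p(X)<\infty .$$
*Any bank with fewer than $(m-1)^{k-1}$ members gives two finite datasets with different distributions the same alignment vector. There is also a five-point space with $\beta_p=\infty$. For $p=2$, all these spaces are subsets of Euclidean space. Consequently,*
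$$n^{\log_2n-\log_2\log_2n-O(1)}\ \le\ B_p(n)\ \le\ n^{\log_2n+\frac12\log_2\log_2n+O(1)},$$
*with absolute implied constants.*

*Proof.* See Appendix B.2.

### 5.2 Exponent One

Both phenomena in Theorem 2 disappear when the cost itself satisfies the triangle inequality.

**Theorem 3 (Polynomial Banks for $\mathcal W_1$).** *There is an absolute constant $C$ such that every $n$-point metric space satisfies*
$$\beta_1(X)\le Cn^{13}\log^2n .$$
*A resolving bank of this size can be chosen to consist of finite datasets.*

*Proof.* See Appendix B.3.

The bound does not depend on the ratio between the largest and smallest distances in $X$.

## 6 Examples and Comparison

**Non-Degenerate Costs.** We have $F(\mu,\delta_s)=\langle c(\cdot,s),\mu\rangle$. If the cost matrix annihilates no non-zero vector of total mass zero, then some $n-1$ Dirac masses form a resolving bank. Structured alphabets can be far from this case. On binary strings of length $k$ with the Hamming metric and $p=1$, Dirac masses reveal only the $k$ coordinate marginals, out of $2^k-1$ degrees of freedom.

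**Four Collinear Points.** Let $p=2$, and suppose that a finite Euclidean set $X$ contains four collinear points. Write them as $z+te$, with $\|e\|=1$ and $t\ge0$, where $z$ is the first of them. Then
$$g_{z,S}(z+te)=t^2+2t\min_{s\in S}\langle e,z-s\rangle .$$
Quadratic polynomials span only three dimensions on four points, so $\beta_2(X)=\infty$ by Theorem 1. For token indices $X=\{1,\dots,n\}\subset\mathbb R$ with $n\ge4$, this gives $\beta_2(X)=\infty$. In contrast, $\beta_1(X)=n-1$, because the functions $|\cdot-s|$ span $\mathbb R^X$.

**Other Alignment Scores.** The other three scores considered by Arabpour et al. need at most $n$ references:

- The Jensen–Shannon divergence from $\mu$ to $\delta_x$ is a strictly decreasing function of $\mu(x)$.
- If $\nu$ is uniform and $\nu_x\propto 1+\mathbf 1_{\{x\}}$, then $D_{KL}(\mu\|\nu_x)-D_{KL}(\mu\|\nu)$ determines $\mu(x)$.
- Maximum Mean Discrepancy with a strictly positive definite kernel is a Euclidean metric on the simplex, so the $n$ vertices resolve it.

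| Score | Does a finite resolving bank always exist? | Worst-case size when one exists |
|---|---|---|
| KL, JS, MMD | yes | at most $n$ |
| $\mathcal W_1$ | yes | $n^{\Theta(1)}$ |
| $\mathcal W_p$, $1<p<\infty$ | no | $n^{(1+o(1))\log_2n}$ |

## 7 Conclusion

On a finite alphabet, the injectivity assumption behind distance-based adapter generation can always be met for $\mathcal W_1$ with a bank of polynomial size. For every larger exponent it may be impossible to meet. When it is possible, the worst-case bank size is $n^{(1+o(1))\log_2n}$.

These results concern designed banks and exact distances. They give no guarantee under noise, and the colliding pairs in Theorem 2 may be close to one another. We have not optimized the exponent in Theorem 3, and we do not know whether $\beta_1(X)=O(n)$ always holds.

## A Additional Background

### A.1 Duality

For a *potential* $q\in\mathbb R^T$ and $y\in X$, let
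$$q^c(y)=\min_{s\in T}\big(c(y,s)-q(s)\big),$$
and let $D_y(q)\subseteq T$ be the set of minimizers. For $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(T)$, linear programming duality gives
$$F(\mu,\nu)=\max_{q\in\mathbb R^T}\big\{\langle q^c,\mu\rangle+\langle q,\nu\rangle\big\}. \tag{3}$$
We call a maximizer *optimal* for $(\mu,\nu)$. Adding a constant preserves optimality. The function $F(\mu,\cdot)$ is convex and piecewise affine on $\mathcal P(T)$, with finitely many pieces, and optimal potentials are subgradients of it. If $q$ is optimal, then an optimal coupling moves mass from $y$ to $s$ only if $s\in D_y(q)$.

### A.2 Cited Results

**Euclidean Embeddings** (Schoenberg, 1938). A symmetric matrix $c$ with zero diagonal is a matrix of squared Euclidean distances if and only if $\sum_{x,x'}c(x,x')\xi(x)\xi(x')\le0$ whenever $\sum_x\xi(x)=0$.

**Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). Let a family of subsets of a finite probability space have VC dimension at most $v$, where $v\ge1$, and let $0<\rho\le1/2$. Then some set of $O((v/\rho)\log(1/\rho))$ points meets every member of the family that has probability at least $\rho$.

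## B Proofs

### B.1 Proof of Theorem 1

**Step 1 – Linear Statistics as Minimum Values.**
Fix $z$ and $S$. For $\nu\in\mathcal P(S)$, put
$$G_\mu(\nu)=F(\mu,\nu)-\langle c(z,\cdot),\nu\rangle=\min_\pi\sum_{y,s}\pi(y,s)\big(c(y,s)-c(z,s)\big).$$
This function is convex and is bounded below by $\langle g_{z,S},\mu\rangle$.

Send the mass at each $y\ne z$ to a minimizer in (1). This produces a measure $\alpha$ on $S$ of mass $1-\mu(z)$. If $\nu\ge\alpha$, then the mass at $z$ can fill $\nu-\alpha$ while contributing zero to the sum. Hence
$$\min_{\mathcal P(S)}G_\mu=\langle g_{z,S},\mu\rangle,\quad\text{and the minimum is attained at every }\nu\ge\alpha. \tag{4}$$

**Step 2 – Necessity of the Rank Condition.**
Suppose condition 2 fails at $z$. Then there are distinct probability measures $\xi^+,\xi^-$ whose difference annihilates every $g_{z,S}$. Given a bank, take $\theta>0$ smaller than every positive mass occurring in it, and set $\mu^\pm=(1-\theta)\delta_z+\theta\xi^\pm$.

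Let $\nu$ be a reference with support $S$. For either sign, the measure $\alpha$ of Step 1 has mass at most $\theta$, so $\nu\ge\alpha$. By (4), $F(\mu^+,\nu)=F(\mu^-,\nu)$. Thus no bank is resolving, which proves $1\Rightarrow2$.

**Step 3 – Reduction to Small Supports.**
We show that, for fixed $z$, the functions $g_{z,S}$ with $|S|\le\kappa(n)$ span the same space as all the $g_{z,S}$, modulo constants. Take $\xi\in\mathbb R^X$ with $\xi(X)=0$, and put $\Phi(I)=\langle g_{z,I},\xi\rangle$. It suffices to prove that an inclusion-minimal non-empty set $S$ with $\Phi(S)\ne0$ has size $k\le\kappa(n)$. We may assume $k\ge2$.

Let $A_y(t)=\{s\in S:c(y,s)-c(z,s)>t\}$, and choose $t_0$ below all the numbers $c(y,s)-c(z,s)$. For non-empty $I\subseteq S$,
$$g_{z,I}(y)=t_0+\int_{t_0}^\infty\mathbf 1[I\subseteq A_y(t)]\,dt .$$
Therefore $\Phi(I)=\sum_{I\subseteq A\subseteq S}M(A)$, where for non-empty $A$ we define
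$$M(A)=\sum_y\xi(y)\int_{t_0}^\infty\mathbf 1[A_y(t)=A]\,dt .$$
By Möbius inversion and the minimality of $S$,
$$M(A)=\sum_{A\subseteq I\subseteq S}(-1)^{|I\setminus A|}\Phi(I)=\pm\Phi(S)\ne0 .$$
So every non-empty subset of $S$ equals $A_y(t)$ for some $y$ and $t$. For fixed $y$ these sets form a chain, which contains at most one set of size $\lfloor k/2\rfloor$. Hence $\binom{k}{\lfloor k/2\rfloor}\le n$, as required.

**Step 4 – Reading the Minimum from a Grid.**
Suppose that $\mu(z)\ge1/n$ and that $F(\mu,\cdot)=F(\mu',\cdot)$ on $\mathcal G_S$. We claim that
$$\langle g_{z,S},\mu-\mu'\rangle=0. \tag{5}$$
Let $k=|S|$ and $N=2kn$. Rounding the masses of $\alpha$ up to multiples of $1/N$ gives total mass at most $1-1/n+k/N=1-k/N$. We can therefore choose $\alpha'\ge\alpha$ on $S$, with masses in $\frac1N\mathbb Z$ and total mass exactly $1-k/N$.

The points $\alpha'+\frac kN\delta_s$, for $s\in S$, are the vertices of a full-dimensional simplex in $\mathcal P(S)$. These vertices and their barycenter belong to $\mathcal G_S$. By (4), $G_\mu$ equals $\langle g_{z,S},\mu\rangle$ at all of them, and hence so does $G_{\mu'}$.

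A convex function with equal values at the vertices and barycenter of a simplex is constant on that simplex. The barycenter is thus a local minimizer of $G_{\mu'}$, and therefore a global one. Applying (4) to $\mu'$ proves (5).

**Step 5 – Counting.**
Assume condition 2. By Step 3, for each $z$ we can select $n-1$ sets $S$ of size at most $\kappa(n)$ whose functions $g_{z,S}$, together with the constants, span $\mathbb R^X$. Every $\mu$ has an atom of mass at least $1/n$. So (5) shows that the union of the selected grids $\mathcal G_S$ is resolving.

This union lies in the sparse bank, which proves $2\Rightarrow3$. For $|S|=k$,
$$|\mathcal G_S|\le\binom{2kn+k}{k}\le\big(e(2n+1)\big)^k\le(7n)^k,$$
which gives the size bound. The implication $3\Rightarrow1$ is immediate. $\qquad\blacksquare$

### B.2 Proof of Theorem 2

We hide a parity perturbation on a cube far from the rest of the space. A reference will detect it only by approximately matching $k$ unknown weights.

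**Step 1 – The Construction.**
Let $X=Y\sqcup Z$, where $Y=\{0,1\}^k$ and $Z=Z_1\sqcup\dots\sqcup Z_k$ with $|Z_i|=m$. Split each $Z_i$ into pairs, and write $\bar z$ for the partner of $z$. Put $\lambda_i=(k+1)2^{i-1}$ and $L(y)=\sum_i\lambda_iy_i$. The values of $L$ at distinct points of $Y$ differ by at least $k+1$.

For $R\ge2+\sum_i\lambda_i^2$, define a symmetric cost with zero diagonal by
$$
\begin{aligned}
c(y,y')&=\|y-y'\|_1 &&\text{for } y,y'\in Y,\\
c(y,z)&=R+L(y)-y_i &&\text{for } y\in Y,\ z\in Z_i,\\
c(z,z')&=2 &&\text{for } z\in Z_i,\ z'\in Z_i\setminus\{z,\bar z\},\\
c(z,z')&=3 &&\text{for all other distinct } z,z'\in Z.
\end{aligned}
$$
On each of $Y$ and $Z$, the cost $c$ is a metric, and hence so is $d=c^{1/p}$. As $R\to\infty$, the distances between $Y$ and $Z$ tend to infinity. Their pairwise differences tend to zero, because $p>1$. Thus $d$ is a metric on $X$ for large $R$, which we now fix.

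Let $\xi(X)=0$. Write $\tau=\xi(Y)$, $u_i=\sum_{y\in Y}y_i\xi(y)$ and $v_i=\xi(Z_i)$, and let $\xi_Z$ be the restriction of $\xi$ to $Z$. Expanding the three blocks of $E(\xi)=\sum_{x,x'}c(x,x')\xi(x)\xi(x')$ gives
$$
\begin{aligned}
E(\xi)={}&2\sum_iu_i(\tau-u_i)-2\big(R\tau^2+\tau L(u)+\langle u,v\rangle\big)\\
&+3\tau^2-2\|\xi_Z\|^2-\|v\|^2+\sum_{z\in Z}\xi(z)\xi(\bar z)\\
\le{}&(3-2R)\tau^2+2\tau\sum_i(1-\lambda_i)u_i-\|u\|^2-\|u+v\|^2-\|\xi_Z\|^2 .
\end{aligned}
$$
Since $2\tau\sum_i(1-\lambda_i)u_i\le\frac12\|u\|^2+2\tau^2\sum_i\lambda_i^2$, we obtain
$$E(\xi)\le-\tfrac12\|u\|^2-\|\xi_Z\|^2. \tag{6}$$
By Schoenberg's criterion, $(X,d)$ is Euclidean when $p=2$.

**Step 2 – The Metric Dimension Is Finite.**
Fix $x\in X$. Suppose that $\xi(X)=0$ and that $\xi$ annihilates every $g_{x,S}$. By Theorem 1, it suffices to show $\xi=0$.

Taking singletons for $S$ gives $\langle c(\cdot,s),\xi\rangle=0$ for all $s$, so $E(\xi)=0$. By (6), $\xi$ is supported on $Y$ and annihilates the affine functions there. Let $I$ range over the non-empty subsets of $\{1,\dots,k\}$.

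- If $x\in Z$, choose $s_i\in Z_i$ with $c(x,s_i)=3$ for every $i$, using $\bar x$ in the block containing $x$. For $S=\{s_i:i\in I\}$, the restriction of $g_{x,S}$ to $Y$ is $R-3+L(y)-\max_{i\in I}y_i$.
- If $x\in Y$, let $S$ consist of the points obtained from $x$ by flipping one coordinate in $I$. The restriction is then $\|y-x\|_1-2\max_{i\in I}|y_i-x_i|$.

The functions $\max_{i\in I}y_i=1-\prod_{i\in I}(1-y_i)$ and the constants span $\mathbb R^Y$. The same holds after flipping coordinates. In both cases, therefore, $\xi=0$.

**Step 3 – Choosing the Colliding Pair.**
Fix a bank with fewer than $(m-1)^{k-1}$ members. Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$. For each reference $\nu$ supported in $Z$, define the closed set
$$H_\nu=\big\{w\in\Delta_k:(1-\tfrac1m)w_i\le\nu(Z_i)\text{ for all }i\big\}.$$
It is contained in $\frac m{m-1}(\nu(Z_i))_i-\frac1{m-1}\Delta_k$, so its volume relative to $\Delta_k$ is at most $(m-1)^{-(k-1)}$. Hence some rational $w\in\Delta_k$ lies outside all the sets $H_\nu$.

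Choose a rational $\theta>0$ below every positive mass in the bank. Take it small enough that every reference supported in $Z$ satisfies
$$\nu(Z_i)<(1-\theta)(1-\tfrac1m)w_i\quad\text{for some }i. \tag{7}$$
Let $\chi^+$ and $\chi^-$ be uniform on the even and the odd vertices of $Y$, respectively, and set
$$\mu^\pm=(1-\theta)\sum_iw_i\operatorname{Unif}(Z_i)+\theta\chi^\pm .$$
These measures are distinct and rational. The difference $\chi=\chi^+-\chi^-$ annihilates every function on $Y$ that is independent of some coordinate. Since $k\ge2$, it also annihilates the affine functions.

Let $\nu$ be a reference with support $T$, and let $q\in\mathbb R^T$ be optimal for $(\mu^+,\nu)$ or for $(\mu^-,\nu)$. We will show that
$$\langle q^c,\chi\rangle=0. \tag{8}$$
Inserting an optimal potential for each problem into (3) for the other then gives $F(\mu^+,\nu)=F(\mu^-,\nu)$.

**Step 4 – References That Charge the Cube.**
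Suppose $T\cap Y\ne\emptyset$, and let $s^*$ maximize $L$ on $T\cap Y$. Since $\nu(s^*)>\theta$, an optimal coupling sends mass to $s^*$ from some $z\in Z$. For every other $s\in T$, it follows that
$$q(s^*)-q(s)\ge c(z,s^*)-c(z,s)\ge k .$$
The last inequality follows from the spacing of $L$ if $s\in Y$, and from $R\ge k+4$ if $s\in Z$. As $c(y,s^*)\le k$ for $y\in Y$, we get $q^c(y)=\|y-s^*\|_1-q(s^*)$ on $Y$. This function is affine, so (8) holds.

**Step 5 – References That Avoid the Cube.**
Suppose $T\subseteq Z$. Let $Q_i=\max_{T\cap Z_i}q$, with $\max\emptyset=-\infty$, and let $Q=\max_iQ_i$. On $Y$,
$$q^c(y)=R+L(y)-\max_i(y_i+Q_i).$$
If $Q_i\le Q-1$ for some $i$, then the last term is independent of $y_i$, and (8) holds.

Otherwise, for each $i$ choose $s_i\in T\cap Z_i$ with $q(s_i)>Q-1$. For $z\in Z_i\setminus\{\bar s_i\}$ and $s\in T\setminus Z_i$,
$$c(z,s_i)-q(s_i)<3-Q\le c(z,s)-q(s).$$
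So these $m-1$ points send all their mass into $Z_i$. This gives $\nu(Z_i)\ge(1-\theta)(1-\frac1m)w_i$ for every $i$, contradicting (7). Thus (8) always holds, and $\beta_p(X)\ge(m-1)^{k-1}$.

**Step 6 – The Remaining Claims.**
For the five-point space, take $k=2$ and keep only $Y$ and one point $z\in Z$. Given a bank, put $\mu^\pm=(1-\theta)\delta_z+\theta\chi^\pm$, with $\theta$ below all its positive masses. Step 4 applies to every reference other than $\delta_z$. The reference $\delta_z$ also fails to separate the pair, because $c(\cdot,z)$ is affine on $Y$.

Finally, for large $n$ take $k=\lfloor\log_2n\rfloor-1$ and $m=2\lfloor n/(4k)\rfloor$. Then $2^k+km\le n$, and
$$B_p(n)\ge\Big(\frac{n}{4\log_2n}\Big)^{\log_2n-3}\ge n^{\log_2n-\log_2\log_2n-5}.$$
The upper bound follows from Theorem 1, since $7^{\kappa(n)}=n^{O(1)}$. $\qquad\blacksquare$

### B.3 Proof of Theorem 3

Now $c=d$. Fix $\mu\ne\mu'$ and put $\xi=\mu-\mu'$. Steps 1–5 show that the random reference (2) satisfies
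$$\mathbb P\big[F(\mu,\nu)\ne F(\mu',\nu)\big]\ge\frac{\gamma}{4n^3}=\frac1{512\,n^{11}}. \tag{9}$$
Step 6 then handles all pairs at once. Unless stated otherwise, "optimal at $\nu$" means optimal for $(\mu,\nu)$.

**Step 1 – Four Facts About Potentials.**
In this step $T\subseteq X$ is any non-empty set. Call $A$ *non-trivial* if $\emptyset\ne A\subsetneq T$. For $q\in\mathbb R^T$, define
$$r_q(A)=\mu\{y:D_y(q)\cap A\ne\emptyset\}.$$
This is a coverage function, so it is submodular.

**(a)** *If $q$ is optimal at $\nu$, then $\nu(A)\le r_q(A)$ for all $A\subseteq T$.*

Indeed, only the points counted by $r_q(A)$ can send mass into $A$.

**(b)** *Let $q\in\mathbb R^T$ be arbitrary and let $q'$ be optimal at $\nu$. Every non-trivial level set $A=\{q'-q>\lambda\}$ satisfies $\nu(A)\ge r_q(A)$. In particular, if $\nu(A)<r_q(A)$ for all non-trivial $A$, then $q$ is optimal at $\nu$.*

If $s\in D_y(q)\cap A$ and $s'\in T\setminus A$, then
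$$d(y,s)-q'(s)<d(y,s)-q(s)-\lambda\le d(y,s')-q(s')-\lambda\le d(y,s')-q'(s').$$
So every $y$ counted by $r_q(A)$ has $D_y(q')\subseteq A$ and sends all its mass into $A$. For the last assertion, the strict inequalities force $q'-q$ to be constant.

**(c)** *If $\nu$ has support $T$ and $q$ is optimal at $\nu$, then $s\in D_s(q)$ for all $s\in T$. Equivalently, $q^c=-q$ on $T$.*

Some $y$ sends mass to $s$. For every $s'\in T$, the triangle inequality gives
$$q(s')-q(s)\le d(y,s')-d(y,s)\le d(s,s').$$

**(d)** *For Lebesgue-almost every $\nu\in\mathcal P(T)$, if a potential $q$ optimal at $\nu$ has $\langle q^c,\xi\rangle\ne0$, then $F(\mu,\nu)\ne F(\mu',\nu)$.*

Outside finitely many hyperplanes, both $F(\mu,\cdot)$ and $F(\mu',\cdot)$ are affine near $\nu$, and they agree at $\nu$ only if they agree near $\nu$. In that case their subgradients differ by constants, so $q$ is also optimal for $(\mu',\nu)$. Subtracting the two instances of (3) gives $\langle q^c,\xi\rangle=0$. If $|T|=1$, the assertion holds directly at the single point of $\mathcal P(T)$.

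Conditionally on its support, the reference (2) has a density on the corresponding face of the simplex. Thus (d) applies to it almost surely, and it is enough to find an optimal potential whose transform does not annihilate $\xi$.

**Step 2 – Choosing the Face.**
Choose $z$ with $\mu(z)\ge1/n$, and let $a$ be the $\prec_z$-last point at which $\xi$ is non-zero. Define $T^-$, $T$, $\nu^0$ and $\nu^1$ from $(z,a)$ as in Section 4.3. Then
$$\operatorname{supp}\xi\subseteq T,\qquad \xi(T^-)=-\xi(a)\ne0. \tag{10}$$
Let $q\in\mathbb R^T$ be optimal at $\nu^0$. We claim that
$$D_a(q)=\{a\}. \tag{11}$$
Since $\nu^0(T^-)\le2n\varepsilon<\mu(z)$, the point $z$ sends mass to $a$, so $a\in D_z(q)$. If $s\in D_a(q)$, then (c) gives $q(s)-q(a)=d(a,s)$. Hence
$$d(a,s)=q(s)-q(a)\le d(z,s)-d(z,a)\le0,$$
where the last inequality uses the ordering. This proves (11).

**Step 3 – The First Perturbation Creates Slack.**
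We show that, with probability at least $1/2$ over $\zeta$,
$$r_q(A)-\nu^0(A)\ge\eta\quad\text{for all non-trivial }A. \tag{12}$$
Fix $y\in X$ and distinct $s,s'\in T$. Parametrize each line parallel to $\delta_s-\delta_{s'}$ using that vector as the unit step. By convexity, the points of such a line in $\mathcal P(T)$ at which $F(\mu,\cdot)$ has derivative $d(y,s)-d(y,s')$ form an interval, possibly empty. Call a point of this interval *bad* if it is within $\eta$ of the upper endpoint.

On each line the bad points have length at most $\eta$. If $a\in\{s,s'\}$, the lines are coordinate lines for $\zeta$, so $\nu^0$ is bad with probability at most $\eta/\varepsilon$. Otherwise, $(\zeta_s,\zeta_{s'})$ has density $\varepsilon^{-2}$ and $\zeta_s+\zeta_{s'}$ ranges over an interval of length $2\varepsilon$, so the probability is at most $2\eta/\varepsilon$. Summing over $(y,s,s')$ gives at most $2n^3\eta/\varepsilon=1/2$.

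Suppose that $\nu^0$ is not bad for any triple. Almost surely $F(\mu,\cdot)$ is affine near $\nu^0$, so $q$ is optimal throughout a neighborhood of $\nu^0$. By (a), $r_q(A)>\nu^0(A)$ for every non-trivial $A$. Thus $r_q(A)+r_q(T\setminus A)>1$, and some $D_y(q)$ contains both a point $s\in A$ and a point $s'\notin A$.

The derivative at $\nu^0$ along $\delta_s-\delta_{s'}$ is $q(s)-q(s')=d(y,s)-d(y,s')$. As $\nu^0$ is not bad, this derivative persists for a step of length $\eta$. So $q$ is still optimal at $\nu^0+\eta(\delta_s-\delta_{s'})$, and (a) gives (12).

**Step 4 – The Second Perturbation Isolates a Useful Set.**
Fix $\zeta$ satisfying (12), and put $\sigma(A)=r_q(A)-\nu^1(A)$. This function is submodular. It is at least $\eta/2$ on non-trivial sets, because $\sum_s\zeta'_s\le\eta/2$.

For $b\in T^-$, let $\mathcal A_b=\{A:b\in A\subseteq T^-\}$. For $s\in T^-\setminus\{b\}$, the difference
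$$\min_{A\in\mathcal A_b,\ s\in A}\sigma(A)-\min_{A\in\mathcal A_b,\ s\notin A}\sigma(A)$$
equals $-\zeta'_s$ plus a quantity independent of $\zeta'_s$. It lies in $(-\gamma,\gamma)$ with probability at most $4n\gamma/\eta$. A union bound over $(b,s)$ costs at most $4n^3\gamma/\eta=1/2$. So, with probability at least $1/2$, every $\mathcal A_b$ has a member $A_b$ such that
$$\sigma(A)\ge\sigma(A_b)+\gamma\quad\text{for all }A\in\mathcal A_b\setminus\{A_b\}. \tag{13}$$

Fix such a $\zeta'$. If $b'\in A_b$, then submodularity gives
$$\sigma(A_b\cap A_{b'})\le\sigma(A_{b'})+\sigma(A_b)-\sigma(A_b\cup A_{b'})\le\sigma(A_{b'}),$$
so $A_{b'}\subseteq A_b$ by (13).

Partition $T^-$ into classes according to the value of $A_b$. Each $A_b$ is then the union of the class of $b$ and of classes whose associated sets are strictly smaller. If $\xi(A_b)=0$ for every $b$, induction on $|A_b|$ shows that every class has $\xi$-mass zero, contradicting (10). We can therefore fix $b$ with
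$$\xi(A_b)\ne0. \tag{14}$$

**Step 5 – Detection on an Interval of Length $\gamma$.**
We find an interval of length $\gamma$ in $[0,1]$ such that, for $t$ in it, the reference (2) has an optimal potential whose transform does not annihilate $\xi$.

If $\langle q^c,\xi\rangle\ne0$, take $t\in(0,\gamma)$. Then $\nu$ has support $T$, and $\nu(A)<r_q(A)$ for all non-trivial $A$. So $q$ is optimal at $\nu$ by (b), as required.

Now suppose $\langle q^c,\xi\rangle=0$. Put $t_b=\sigma(A_b)$ and take $t\in(t_b,t_b+\gamma)$. This interval lies in $[0,1]$, since
$$t_b\le\sigma(T^-)\le\nu^1(a)\le1-\varepsilon .$$
Passing from $\nu^1$ to $\nu$ increases the mass only of sets in $\mathcal A_b$, and by at most $t$. Hence (13) and the positivity of $\sigma$ give
$$\nu(A)<r_q(A)\quad\text{for every non-trivial }A\ne A_b. \tag{15}$$

*Case 1: $t<\nu^1(a)$.* Here $\nu$ has support $T$ and $\nu(A_b)>r_q(A_b)$. Let $q'$ be optimal at $\nu$. By (a), $q'-q$ is not constant. By (b) and (15), its only non-trivial upper level set is $A_b$. So, up to a constant, $q'=q+\lambda\mathbf 1_{A_b}$ with $\lambda>0$. Using (c), (10) and (14),
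$$\langle(q')^c,\xi\rangle=\langle q^c,\xi\rangle-\lambda\,\xi(A_b)\ne0 .$$

*Case 2: $t\ge\nu^1(a)$.* Here $\nu$ has support $T^-$. Since $\nu(T^-)=1\ge r_q(T^-)$, (15) forces $A_b=T^-$. Let $\tilde q$ be the restriction of $q$ to $T^-$. For $\emptyset\ne A\subsetneq T^-$ we have $r_{\tilde q}(A)\ge r_q(A)>\nu(A)$. So $\tilde q$ is optimal at $\nu$, by (b) applied on $T^-$. By (c), $\tilde q^c=q^c$ on $T^-$, while (11) gives $\tilde q^c(a)>q^c(a)$. Thus
$$\langle\tilde q^c,\xi\rangle=\big(\tilde q^c(a)-q^c(a)\big)\,\xi(a)\ne0 .$$

The events in Steps 3 and 4 hold together with probability at least $1/4$. Given $\zeta$ and $\zeta'$, the required triple $(z,a,b)$ is drawn with probability at least $n^{-3}$, and $t$ falls in the required interval with probability $\gamma$. Together with (d), this proves (9).

**Step 6 – One Rational Bank for All Pairs.**
Consider the family of sets
$$U_{\mu,\mu'}=\{\nu:F(\mu,\nu)\ne F(\mu',\nu)\},\qquad\mu\ne\mu' .$$
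A bank is resolving exactly when it meets all of them.

By Kantorovich–Rubinstein duality, $F(\mu,\nu)=\max_{f\in V}\langle f,\mu-\nu\rangle$. Here $V$ is the vertex set of the polytope of $1$-Lipschitz functions that vanish at a fixed point. This polytope has dimension $n-1$ and fewer than $n^2$ facets, so $|V|\le n^{2n}$. Membership of $\nu$ in $U_{\mu,\mu'}$ is determined by the pairwise comparisons among the numbers $\langle f,\mu-\nu\rangle$ and $\langle f,\mu'-\nu\rangle$, for $f\in V$. It is thus determined by the signs of at most $2n^{4n}$ affine functions of $(\mu,\mu',\nu)$.

Any $M$ affine functions on $\mathbb R^{2n}$ have at most $(2M+1)^{2n}$ sign patterns. If the family shatters $N$ references, then
$$2^N\le(4Nn^{4n}+1)^{2n}.$$
Its VC dimension is therefore $O(n^2\log n)$.

Next, in the relative interior of each face of $\mathcal P(X)$, fix a finite $h$-dense set of rational measures. Round the reference (2) to a nearest point of the set for its own support. Membership in $U_{\mu,\mu'}$ can change only within distance $h$ of one of at most $2n^{4n}$ hyperplanes in that face. By absolute continuity, the probability of this tends to zero with $h$, uniformly in $\mu$ and $\mu'$. For small $h$, (9) therefore shows that every $U_{\mu,\mu'}$ has probability at least $\rho=1/(1024\,n^{11})$ under the rounded law.

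The net theorem of Appendix A.2 now gives
$$O\big(n^2\log n\cdot\rho^{-1}\log\rho^{-1}\big)=O(n^{13}\log^2n)$$
rational references that meet every $U_{\mu,\mu'}$. They form a resolving bank. $\qquad\blacksquare$
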